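# Can Weights Replace Random Exploration? Fill Distance, Regret, and Condensation of Noise-Free GP-UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Sanz-Alonso add random queries to the noise-free GP-UCB algorithm so that a single run serves both for optimization and for posterior approximation. This paper asks when the same can be achieved by choosing the weights $\beta_t$ of GP-UCB. For Matérn kernels with smoothness $\nu$ in dimension $d$, and for every weight sequence that yields valid confidence bounds, we determine the fill distance, the worst-case Hellinger error, and the worst-case simple regret at unconstrained maxima, up to constant factors. The first two depend only on the Hirsch index of the numbers $\beta_t^{d/(2\nu)}$. Increasing weights can be optimal for both tasks if and only if $\nu<2$. For $\nu\ge2$ the weights must oscillate, and we characterize the schedules that succeed. At the scale $\beta_t\asymp t^{2\nu/d}$ the design undergoes a condensation transition. For $\nu>2$ and a nondegenerate maximum, multiplying such weights by a constant switches the regret from doubly exponential decay to order $T^{-2/d}$, while the fill distance keeps its optimal order.

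## 1 Introduction

A Gaussian process surrogate of an expensive function is often put to two uses. In optimization, it guides the search for a maximizer. In Bayesian inference, it stands in for an unnormalized log-posterior density. The first use calls for evaluations near the maximizer, and the second for evaluations throughout the domain.

Kim and Sanz-Alonso [10] meet both needs with GP-UCB+, which pairs each query of the GP-UCB algorithm [15] with a random one. They motivate the extra query by an experiment in which the fill distance of GP-UCB falls between those of pure exploitation and pure exploration, and they point out that its position depends on the weight in the acquisition function. GP-UCB thus already has a parameter whose purpose is to promote exploration. How much exploration does a given sequence of weights produce, what does it cost in regret, and can it make the random queries unnecessary?

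This paper answers these questions for Matérn kernels, without assuming that the weights are monotone or regular. When $\nu<2$, large weights cost nothing in worst-case simple regret, and increasing weights can replace the random queries. When $\nu\ge2$, which includes the value $\nu=5/2$ used in [10], every monotone schedule either loses the optimal regret rate or has a worst-case posterior error that does not tend to zero. Interleaving two kinds of steps, as GP-UCB+ does, is then necessary.

### 1.1 Main Contributions

- Theorem 4.1 gives matching upper and lower bounds on the fill distance of GP-UCB for each nonconstant objective, and on the worst-case Hellinger error of its surrogate posterior.
- Theorem 4.3 gives matching bounds on its worst-case simple regret. Corollary 4.5 characterizes the weights that are optimal for both tasks.
- Theorem 5.1 describes the distribution of the queries at the smallest growth rate of the weights that gives the optimal fill distance. Depending on the leading constant, the design is quasi-uniform or a positive fraction of it condenses on the maximizers.
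- Theorem 5.3 shows that the convergence rate for a fixed objective jumps across this transition.

### 1.2 Outline

Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 treats arbitrary weights, Section 5 studies condensation, and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem Statement

Let $\mathcal X=[0,1]^d$, let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$ on $\mathbb R^d$, and let $\mathcal B$ be its unit ball. Restricting $\mathcal B$ to $\mathcal X$ gives the unit ball of the RKHS on $\mathcal X$. We observe $f\in\mathcal B$ without noise, and write
$$f^*=\max_{\mathcal X}f,\qquad \Delta(x)=f^*-f(x).$$
We denote by $\mathcal B^\circ$ the set of $f\in\mathcal B$ whose maximum over $\mathbb R^d$ is attained in $\mathcal X$.

### 2.2 Gaussian Processes and GP-UCB

Fix a finite nonempty initial design $X_0\subset\mathcal X$. Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation under the prior $\mathcal{GP}(0,k)$, given the values of $f$ on $X_t$. With $b_t=\beta_t^{1/2}$, GP-UCB sets
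$$x_t\in\arg\max_{x\in\mathcal X}\ \mu_{t-1}(x)+b_t\,\sigma_{t-1}(x),\qquad X_t=X_{t-1}\cup\{x_t\}.$$
Ties are broken by any fixed rule that depends only on the observed data.

The weights are an arbitrary deterministic sequence with $b_t\ge1$. This condition makes the acquisition function an upper bound on $f$. Other radii of the RKHS ball are covered by scaling $f$ and $b_t$ together.

### 2.3 Performance Metrics

The instantaneous regret, the simple regret, and the fill distance are
$$r_t=\Delta(x_t),\qquad S_T=\min_{x\in X_T}\Delta(x),\qquad h(\mathcal X,X_T)=\max_{x\in\mathcal X}\operatorname{dist}(x,X_T).$$
When $f$ is a log-posterior, we follow [10] and compare the densities $\pi\propto e^{f}$ and $\pi_T\propto e^{\mu_T}$ on $\mathcal X$ in Hellinger distance $d_H$.

### 2.4 Choice of Kernel

Except in Proposition 4.7, $k$ is the Matérn kernel with smoothness $\nu>0$, lengthscale $\ell$, and unit variance:
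$$k(x,x')=\int e^{i\xi\cdot(x-x')}p(\xi)\,d\xi,\qquad p(\xi)\propto(\kappa^2+|\xi|^2)^{-s},\qquad s=\nu+\tfrac d2,\quad \kappa^2=\tfrac{2\nu}{\ell^2}.$$
Then $\mathcal H=H^s(\mathbb R^d)$ with equivalent norms. The best worst-case rates for a deterministic algorithm are $T^{-\nu/d}$ for the simple regret [3] and $T^{-\nu/d-1/2}$ for the Hellinger error.

Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $d$, $k$, and $X_0$. In particular, they do not depend on the weights.

## 3 Related Work

### 3.1 Existing Regret Bounds

Noise-free GP-UCB with a constant weight was analyzed in [13]. Iwazaki [7] showed that it is optimal up to logarithmic factors, and Liu [12] proved that its cumulative regret is bounded when $\nu=d$. For growing weights, the usual argument multiplies the regret bound by the largest $b_t$, and does not tell whether this loss occurs. With noisy observations, polynomially growing optimism is known to be suboptimal for cumulative regret [18]. We are not aware of matching bounds for general weights in the noise-free setting.

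### 3.2 Existing Bounds on Fill Distance and Posterior Error

Stuart and Teckentrup [16] bound the posterior error in terms of the fill distance. For GP-UCB+, [10] obtains both optimal rates in expectation, up to a factor $T^\varepsilon$. Subsequent work [9, 11] also controls the fill distance through separate exploration steps.

Pure exploration, which maximizes $\sigma_{t-1}$, and its stabilized variants have optimal fill distance [14, 19]. We use two ideas from this literature. Lemma A.1(b) localizes the separation argument of Wenzel, Santin, and Haasdonk [19]. Lemma A.2 localizes their bound [20] on the standard deviations along an arbitrary sequence.

### 3.3 Bounds for a Fixed Objective

Integrals of $(\Delta+\varepsilon)^{-d}$ govern the cost of certified Lipschitz optimization [6, 2]. The profile in Theorem 5.1 is an analogue for smoothness $\nu$. Nearly exponential convergence at a nondegenerate maximum was proved in [4] for a branch and bound method on Gaussian process sample paths. That method discards parts of the domain, whereas the fast convergence in Theorem 5.3 occurs together with the optimal fill distance.

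## 4 Exploration Through the Weights

### 4.1 How Many Iterations Explore?

To reach a fill distance of order $n^{-1/d}$, an algorithm must make about $n$ queries in regions where $\Delta$ is of order one. The standard deviation there falls to about $n^{-\nu/d}$, so GP-UCB makes such queries only when $b_t\gtrsim n^{\nu/d}$. This suggests the definition
$$N_T=\max\Bigl\{n\in\mathbb N:\ \text{at least } n \text{ of } b_1,\dots,b_T \text{ are at least } n^{\nu/d}\Bigr\}.$$
Thus $N_T$ is the Hirsch index, or h-index, of the numbers $\beta_t^{d/(2\nu)}$, $t\le T$. It satisfies $1\le N_T\le T$.

**Theorem 4.1.** *For every $f\in\mathcal B$ that is not constant on $\mathcal X$, there is $c_f>0$ such that, for all weight sequences and all $T$,*
$$c_f\,N_T^{-1/d}\le h(\mathcal X,X_T)\le C\,N_T^{-1/d}.$$
*Moreover,*
$$\sup_{f\in\mathcal B}d_H(\pi,\pi_T)\asymp N_T^{-\frac\nu d-\frac12}.$$

**Remark 4.2.** The order in which the weights are used affects these quantities only through constants. Section 4.1 of [10] argues heuristically that the fill distance of GP-UCB should decay more slowly than $T^{-1/d}$. Theorem 4.1 shows that with a constant weight it does not tend to zero for any nonconstant objective.

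### 4.2 Regret Bounds

The regret does depend on the order of the weights. Define
$$L_T=\min_{t\le T}\,b_t\,t^{-\nu/d},\qquad
\omega(h)=\begin{cases}h^\nu,&\nu<2,\\ h^2\sqrt{\log(e/h)},&\nu=2,\\ h^2,&\nu>2.\end{cases}$$

**Theorem 4.3.** *For all weight sequences and all $T$,*
$$\sup_{f\in\mathcal B^\circ}S_T\asymp\min\bigl\{L_T,\ \omega(T^{-1/d})\bigr\}.$$
*The bound $S_T\lesssim L_T$ holds on all of $\mathcal B$.*

**Remark 4.4.** Since $L_T\ge T^{-\nu/d}$, every weight sequence attains the optimal rate on $\mathcal B^\circ$ when $\nu<2$. For $\nu\ge2$, the lower bound comes from an objective with a peak and a nearly optimal plateau. The plateau keeps the maximum of the acquisition function high. This prevents new queries from approaching old ones, and so an old query next to the peak blocks access to it.

Table 4.1 evaluates the two theorems for several schedules.

| Weights $\beta_t$ | Fill distance | Hellinger error | Simple regret |
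|---|---|---|---|
| constant | $1$ | $1$ | $T^{-\nu/d}$ |
| $1+\log t$ | $(\log T)^{-1/(2\nu)}$ | $(\log T)^{-1/2-d/(4\nu)}$ | $T^{-\nu/d}\sqrt{\log T}$ |
| $t^{2\theta\nu/d}$, $0<\theta\le1$ | $T^{-\theta/d}$ | $T^{-\theta(\nu/d+1/2)}$ | $T^{-\max\{(1-\theta)\nu,\,2\}/d}$ |
| $1$ at powers of two, $t^{2\nu/d}$ otherwise | $T^{-1/d}$ | $T^{-\nu/d-1/2}$ | $T^{-\nu/d}$ |

*Table 4.1. Exact worst-case orders for GP-UCB when $\nu>2$.*

### 4.3 Weights That Replace Random Exploration

Call a weight sequence *doubly optimal* if
$$\sup_{f\in\mathcal B^\circ}S_T=\mathcal O(T^{-\nu/d})\qquad\text{and}\qquad\sup_{f\in\mathcal B}d_H(\pi,\pi_T)=\mathcal O(T^{-\nu/d-1/2}).$$

**Corollary 4.5.** *Consider the following conditions.*

1. *$\liminf_{T\to\infty}N_T/T>0$.*
2. *There is $M$ such that, for every $T$, some $t\in[T/M,T]$ has $\beta_t\le M$.*

*For $\nu<2$, the weights are doubly optimal if and only if Condition 1 holds. For $\nu\ge2$, they are doubly optimal if and only if both conditions hold. In particular, doubly optimal monotone weights exist if and only if $\nu<2$.*

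**Remark 4.6.** For $\nu\ge2$, the corollary also holds with $\mathcal B$ in place of $\mathcal B^\circ$. The last schedule in Table 4.1 attains the simple regret and Hellinger rates of [10] for every $\nu$, deterministically and without the factor $T^\varepsilon$. Its steps with small weight play the role of the final recommendation in pure exploration methods [17]. Condition 2 says that about $\log T$ such steps are necessary, and that this many suffice.

For squared exponential kernels, increasing weights again suffice if one does not track the constant in the exponent.

**Proposition 4.7.** *Let $k(x,x')=\exp(-|x-x'|^2/(2\ell^2))$. There are $c,c'>0$ such that GP-UCB with $b_t=\exp(c\,t^{1/d}\log t)$ satisfies*
$$\sup_{f\in\mathcal B}\bigl(S_T+d_H(\pi,\pi_T)\bigr)\lesssim\exp\bigl(-c'\,T^{1/d}\log T\bigr).$$

The corresponding bounds for GP-UCB+ in [10] are of order $\exp(-CT^{1/d-\varepsilon})$.

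## 5 Condensation of the Design

We now fix $f\in\mathcal B$ and assume that
$$b_t\,t^{-\nu/d}\longrightarrow a\in(0,\infty).\tag{5.1}$$
Then $\liminf N_T/T>0$, so the fill distance and the Hellinger error decay at the optimal rates for every $a$. The location of the queries, however, depends strongly on $a$. Set
$$m_T=\frac1T\sum_{t=1}^T\delta_{x_t},\qquad
\varrho_\lambda(x)=\Bigl(\frac{a}{\Delta(x)+\lambda}\Bigr)^{d/\nu},\qquad
I(f)=\int_{\mathcal X}\Delta^{-d/\nu}\,dx\in(0,\infty].$$

**Theorem 5.1.** *There is $K\ge1$, depending only on $d$ and $k$, with the following property. Assume (5.1), and let*
$$\lambda_-=\inf\Bigl\{\lambda>0:\int_{\mathcal X}\varrho_\lambda\le K\Bigr\},\qquad
\lambda_+=\inf\Bigl\{\lambda>0:\int_{\mathcal X}\varrho_\lambda\le \frac1K\Bigr\}.$$
*Every weak limit point $m$ of $(m_T)$ satisfies*
$$m\ge K^{-1}\varrho_{\lambda_+}\,dx\ \text{ on }\mathcal X,\qquad m\le K\varrho_{\lambda_-}\,dx\ \text{ on }\{\Delta+\lambda_->0\}.$$
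*Furthermore:*

1. *If $a^{d/\nu}I(f)>K$, then $m$ has a density bounded above and away from zero. Distinct points of $X_T$ are at distance at least $c\,T^{-1/d}$, with $c>0$ independent of $T$.*
2. *If $a^{d/\nu}I(f)<1/K$, then $m$ gives mass at least $1-Ka^{d/\nu}I(f)$ to the set of maximizers, which has Lebesgue measure zero. Off this set, its density is within a factor $K$ of $(a/\Delta)^{d/\nu}$.*

**Remark 5.2.** The mechanism is that of Bose–Einstein condensation, with $-\lambda$ as the chemical potential. The suboptimal region can hold a fraction of order $a^{d/\nu}I(f)$ of the queries, and any excess accumulates at the maximizers. Condensation is possible exactly when $I(f)<\infty$. For a unique nondegenerate interior maximizer, this means $\nu>2$ in every dimension.

The measures $m_T$ need not converge. Take $d=1$, $\nu=1/2$, $f=0$, and $X_0=\{0,2/5,1\}$. By the Markov property, GP-UCB always bisects a longest gap. Hence $m_T([0,2/5])$ has lower limit $1/3$ and upper limit $1/2$.

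The two phases optimize at very different speeds.

**Theorem 5.3.** *Let $\nu>2$, and let $f\in\mathcal B$ satisfy $c_1|x-x^*|^2\le\Delta(x)\le c_2|x-x^*|^2$ on $\mathcal X$ for some $x^*\in\mathcal X$ and $c_1,c_2>0$. There are $0<a_-\le a_+<\infty$, depending only on $d,k,c_1,c_2$, such that the following hold under (5.1).*

1. *If $a<a_-$, then $S_T\le\exp(-e^{cT})$ for some $c>0$ and all large $T$.*
2. *If $a>a_+$, then either $x^*$ is itself evaluated, or*
$$0<\limsup_{T\to\infty}\,T^{2/d}S_T<\infty.$$
*If $x^*$ is interior and $\|f\|_{\mathcal H}<1$, the second alternative holds for objectives arbitrarily close to $f$ in $\mathcal H$.*

**Remark 5.4.** In the condensed phase, a monotone schedule provides both the local and the global accuracy sought in [10]. This is consistent with Corollary 4.5, because the admissible range of $a$ depends on the objective. In the other phase, GP-UCB has the rate $T^{-2/d}$ of uniform random search.

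## 6 Conclusion

For Matérn kernels, two numbers computed from the weights determine the worst-case behavior of noise-free GP-UCB: $N_T$ for exploration and posterior approximation, and $L_T$ for simple regret. They show that increasing weights can replace the random queries of GP-UCB+ exactly when $\nu<2$.

Two questions remain open. We locate the condensation transition only up to a constant factor in $a$. Also, when $L_T$ is much larger than $\omega(T^{-1/d})$, our sharp regret bound does not cover maxima created by the boundary of $\mathcal X$. All results assume a fixed kernel, exact arithmetic, and exact maximization of the acquisition function.

## A Proofs

We use two standard facts [8, Section 3]. The mean $\mu_t$ is an orthogonal projection of $f$ in $\mathcal H$. The standard deviation for a design $X$ is
$$\sigma_X(x)=\sup\{g(x):g\in\mathcal B,\ g|_X=0\}.$$
Hence $|f-\mu_t|\le\|f\|_{\mathcal H}\,\sigma_t$, and $\sigma_X$ decreases when points are added. Also $|f|\le1$, $|\mu_t|\le1$, and $\Delta\le2$.

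Write $\tau_t=\sigma_{t-1}(x_t)$. Comparing the acquisition function at $x_t$ and at $y\in\mathcal X$ gives
$$f(y)+(b_t-\|f\|_{\mathcal H})\,\sigma_{t-1}(y)\le f(x_t)+(b_t+\|f\|_{\mathcal H})\,\tau_t .$$
It follows that
$$r_t\le2b_t\tau_t,\tag{A.1}$$
$$\sigma_{t-1}(y)\le3\tau_t+\frac{2\Delta(y)}{b_t}\qquad\text{if } b_t\ge2\|f\|_{\mathcal H}.\tag{A.2}$$

We also need a local estimate. Let $\gamma=\min\{\nu,1\}/2$, and fix a finite set $Y\subset[0,1]^d$ on which no nonzero polynomial of degree less than $s$ vanishes. For $g\in\mathcal B$ and a cube $z+r[0,1]^d\subset\mathcal X$, put $G(u)=g(z+ru)$. Then
$$\|G\|_{C^{0,\gamma}([0,1]^d)}\le C\Bigl(r^\nu+\max_Y|G|\Bigr).\tag{A.3}$$
Indeed, by scaling, the Sobolev seminorm of order $s$ of $G$ is at most $Cr^\nu$. The Bramble–Hilbert lemma, which holds for fractional orders [5], and the Sobolev embedding give a polynomial $P$ of degree less than $s$ with $\|G-P\|_{C^{0,\gamma}}\le Cr^\nu$. Finally, $\|P\|_{C^{0,\gamma}}\le C\max_Y|P|$ by equivalence of norms.

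**Lemma A.1.** *Let $X\subset\mathcal X$ be finite and nonempty, and let $x\in\mathcal X$.*

*(a) $\sigma_X(x)\ge c\operatorname{dist}(x,X)^\nu$.*

*(b) If $\operatorname{dist}(x,X)\le r\le1$, then*
$$\sigma_X(x)\le C\Bigl(\frac{\operatorname{dist}(x,X)}r\Bigr)^{\gamma}\Bigl(r^\nu+\sup_{y\in\mathcal X,\ |y-x|\le\sqrt d\,r}\sigma_X(y)\Bigr).$$

*Proof.* A smooth bump of height one, rescaled to the ball of radius $\rho=\operatorname{dist}(x,X)$ about $x$, vanishes on $X$ and has norm at most $C\rho^{-\nu}$. This gives (a).

For (b), choose a cube of side $r$ in $\mathcal X$ that contains $x$ and a nearest point $x'\in X$. For $g\in\mathcal B$ vanishing on $X$, bound $g(x)=g(x)-g(x')$ by (A.3), using $|g|\le\sigma_X$. ∎

**Lemma A.2.** *There is $D=D(d,\nu)$ such that, if the iterates $x_{t_1},\dots,x_{t_n}$ with $t_1<\dots<t_n$ lie in a cube $Q\subset\mathcal X$ of side $r$, then*
$$\min_i\tau_{t_i}\le C\,n^{-\nu/d}\,r^{\nu(1-D/n)}.$$
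*In particular, any $n$ indices include one with $\tau_t\le Cn^{-\nu/d}$.*

*Proof.* Let $\Sigma$ be the kernel matrix of the $n$ points, with eigenvalues $e_1\ge\dots\ge e_n$. Its determinant is a product of successive conditional variances. Since conditioning on more points reduces variance, $\prod_i\tau_{t_i}^2\le\det\Sigma$.

Divide $Q$ into $q^d$ equal cubes, and let $Z$ consist of a rescaled copy of $Y$ in each. By (A.3), $\sigma_Z\le C(r/q)^\nu$ on $Q$. Conditioning on $Z$ therefore splits $\Sigma$ into a matrix of rank at most $|Y|q^d$ and a positive semidefinite matrix of trace at most $Cn(r/q)^{2\nu}$.

Let $D=2|Y|$. For $j\ge D$, take $q=\lfloor(j/D)^{1/d}\rfloor$, so that the rank is at most $j/2$. Weyl's inequality gives
$$e_j\le Cn\,r^{2\nu}j^{-1-2\nu/d}.$$
For $j<D$, the same bound holds without the factor $r^{2\nu}$, because $e_j\le n$. Thus
$$\det\Sigma\le(Cn)^n(n!)^{-1-2\nu/d}\,r^{2\nu(n-D)},$$
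and $n!\ge(n/e)^n$ completes the proof. ∎

***Proof of Theorem 4.1.*** Write $N=N_T$.

*Upper bound on the fill distance.* We claim that, for every $f\in\mathcal B$,
$$\sup_{\mathcal X}\sigma_T\le CN^{-\nu/d}.\tag{A.4}$$
This is trivial if $N^{\nu/d}<2$. Otherwise, apply Lemma A.2 to $N$ indices $t\le T$ with $b_t\ge N^{\nu/d}$. One of them has $\tau_t\le CN^{-\nu/d}$, and (A.2) gives (A.4). Lemma A.1(a) then yields $h(\mathcal X,X_T)\le CN^{-1/d}$.

*Lower bound on the fill distance.* Since $f$ is not constant, $\Delta\ge\eta>0$ on some cube $Q\subset\mathcal X$. By the definition of $N$, at most $N$ indices $t\le T$ have $b_t\ge(N+1)^{\nu/d}$. By (A.1), every other index with $x_t\in Q$ has
$$\tau_t\ge\tfrac\eta2(N+1)^{-\nu/d}.$$
Lemma A.2 allows at most $C\eta^{-d/\nu}N$ such indices. Hence
$$|X_T\cap Q|\le C_fN,\tag{A.5}$$
and $Q$ contains a ball of radius $c_fN^{-1/d}$ without design points.

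*Hellinger error.* Let $|u|,|v|\le1$ on $\mathcal X$. Let $\pi^u,\pi^v$ be the densities proportional to $e^u,e^v$, with normalizing constants $Z_u,Z_v$. Their logarithms lie in $[-2,2]$, so
$$d_H(\pi^u,\pi^v)\asymp\|u-v-\log(Z_u/Z_v)\|_{L^2(\mathcal X)}.$$
Since $|\log(Z_u/Z_v)|\lesssim\|u-v\|_{L^2(\mathcal X)}$, we obtain
$$\min_{w\in\mathbb R}\|u-v-w\|_{L^2(\mathcal X)}\lesssim d_H(\pi^u,\pi^v)\lesssim\|u-v\|_{L^2(\mathcal X)}.\tag{A.6}$$
The sampling inequality [1] states that $\|g\|_{L^2(\mathcal X)}\le Ch(\mathcal X,X)^s\|g\|_{H^s}$ whenever $g$ vanishes on $X$ and the fill distance is below a fixed constant. For larger fill distances it is trivial. Applying it to $f-\mu_T$ gives $d_H(\pi,\pi_T)\lesssim N^{-s/d}$.

For the lower bound, fix $f_0$ of norm $1/2$ that is not constant on $\mathcal X$. Run GP-UCB on $f_0$, and take $Q$ as in (A.5). Divide $Q$ into $q^d$ equal cells, where $q\asymp N^{1/d}$ and $q^d\ge2\max\{N,|X_T\cap Q|\}$. Choose $N$ cells whose interiors miss $X_T$. Inside each, place a translate of $c\,q^{-s}\phi(q\,\cdot)$, where $\phi$ is a fixed smooth bump with small support, and let $g$ be their sum.

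For integers $0\le j\le\lceil s\rceil$ we have $\|g\|_{H^j}\le Cc\,q^{j-s}$. Interpolation gives $\|g\|_{\mathcal H}\le1/2$ when $c$ is small. Also $\|g\|_{L^2}\asymp q^{-s}$, and $g$ vanishes on half of $Q$, so $\min_w\|g-w\|_{L^2(\mathcal X)}\gtrsim q^{-s}$.

The objectives $f_0$ and $f_0+g$ generate the same data up to time $T$, and hence the same $\pi_T$. By (A.6) and the triangle inequality, one of them has Hellinger error at least $cN^{-s/d}$. ∎

***Proof of Theorem 4.3.*** Let $h=T^{-1/d}$.

*The bound $S_T\lesssim L_T$.* Fix $t\le T$. By Lemma A.2, some $u\le t$ has $\tau_u\le Ct^{-\nu/d}$. If $b_u\le8b_t$, then $r_u\le16b_t\tau_u$ by (A.1). Otherwise $u<t$, and (A.1) and (A.2) give
$$r_t\le2b_t\,\sigma_{u-1}(x_t)\le6b_t\tau_u+\frac{4b_t}{b_u}\,r_t\le6b_t\tau_u+\frac{r_t}2.$$
In both cases $S_T\le Cb_tt^{-\nu/d}$.

*The bound $S_T\lesssim\omega(h)$.* Let $f\in\mathcal B^\circ$ have maximizer $x^*\in\mathcal X$, and choose $u\le T$ with $\tau_u\le Ch^\nu$. If $b_u<2$, then $r_u\le4\tau_u\lesssim\omega(h)$. Otherwise, (A.2) gives $\sigma_{u-1}(x^*)\le3\tau_u$. By Lemma A.1(a), there is a design point $x^*+v$ with $|v|\le Ch$. Since $f(x^*-v)\le f^*$, the Cauchy–Schwarz inequality gives
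$$S_T\le2f(x^*)-f(x^*+v)-f(x^*-v)\le\Bigl(\int(2-2\cos\xi\cdot v)^2p(\xi)\,d\xi\Bigr)^{1/2}.$$
The integral is at most $C\int\min\{1,h|\xi|\}^4p(\xi)\,d\xi\lesssim\omega(h)^2$.

*Lower bound for $\nu<2$.* We use the standard argument of [3]. Run the algorithm on the zero function, and place a nonnegative bump of radius $ch$ and norm one inside $\mathcal X$, away from $X_T$. This bump belongs to $\mathcal B^\circ$, generates the same data, and has $S_T\gtrsim h^\nu$.

*Lower bound for $\nu\ge2$.* We first build a peak with the largest possible curvature at scale $h$. Put $A=\omega(h)/h^2$ and
$$G(y)=\frac1A\int e^{i\xi\cdot y}\,e^{-h^2|\xi|^2}(\kappa^2+|\xi|^2)\,p(\xi)\,d\xi .$$
The decay of $p$ gives
$$\|G\|_{\mathcal H}^2=\frac1{A^2}\int e^{-2h^2|\xi|^2}(\kappa^2+|\xi|^2)^2p(\xi)\,d\xi\lesssim1,\qquad-\sum_i\partial_i^2G(0)\asymp A.$$
Since $s>1$, the function $(\kappa^2+|\xi|^2)^{1-s}$ is a positive mixture of Gaussians. Thus $G$ is a positive mixture of the functions $e^{-v|y|^2}$ with $0<v\le1/(4h^2)$. It is therefore strictly decreasing in $|y|$, and
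$$G(0)-G(y)\le CA|y|^2\ \text{ for all }y,\qquad G(0)-G(y)\ge cA|y|^2\ \text{ for }|y|\le h.\tag{A.7}$$

Fix $x_0\in X_0$ and a smooth compactly supported $0\le\chi\le1$ that equals one near $x_0$ and vanishes on a cube $Q\subset\mathcal X$. Let $\varepsilon>0$ be a small constant, on which the other constants below do not depend. Choose $z\in\mathcal X$ with $|z-x_0|=\varepsilon h$, and define
$$f=\alpha\,\chi\cdot\bigl(G(\cdot-z)-G(x_0-z)\bigr),\qquad\alpha=\alpha_0\min\{1,L_T/\omega(h)\},$$
where the constant $\alpha_0$ ensures $\|f\|_{\mathcal H}\le1/2$.

For small $\varepsilon$, the function $f$ is positive exactly on the open ball $W$ of radius $\varepsilon h$ about $z$, and $W\cap X_0=\emptyset$. It belongs to $\mathcal B^\circ$ and vanishes on $Q$. By (A.7),
$$f^*=f(z)\asymp\varepsilon^2\min\{L_T,\omega(h)\}.$$
It suffices to show that no iterate up to time $T$ enters $W$.

Suppose that $x_t\in W$ with $t\le T$. Some $y\in Q$ is at distance at least $ct^{-1/d}$ from $X_{t-1}$, and
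$$\Delta(y)=f^*\le C\varepsilon^2L_T\le C\varepsilon^2b_tt^{-\nu/d}.$$
Lemma A.1(a) and (A.2) give $ct^{-\nu/d}\le3\tau_t+C\varepsilon^2t^{-\nu/d}$. For small $\varepsilon$, it follows that
$$\tau_t\ge ct^{-\nu/d}\ge ch^\nu.$$
Next let $y\in\mathcal X$ satisfy $|y-x_t|\le\sqrt d\,h$. By (A.7),
$$\Delta(y)\le\alpha\bigl(G(0)-G(y-z)\bigr)\le C\alpha\,\omega(h)\le CL_T\le Cb_t\tau_t,$$
so $\sigma_{t-1}(y)\le C\tau_t$ by (A.2). Since $|x_t-x_0|\le2\varepsilon h$, Lemma A.1(b) with $r=h$ yields $\tau_t\le C\varepsilon^\gamma\tau_t$. This is a contradiction for small $\varepsilon$. ∎

***Proof of Corollary 4.5.*** By Theorem 4.1, Condition 1 is equivalent to the optimal Hellinger rate. For $\nu<2$, Theorem 4.3 imposes no further condition.

For $\nu\ge2$, we have $\omega(h)/h^\nu\to\infty$ as $h\to0$. The optimal regret rate is therefore equivalent to boundedness of
$$T^{\nu/d}L_T=\min_{t\le T}b_t(T/t)^{\nu/d}.$$
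Both factors are at least one, so this is Condition 2.

Condition 1 forces the weights to be unbounded, and Condition 2 forces a bounded subsequence. No monotone sequence has both properties. For $\nu<2$, take $b_t=t^{\nu/d}$. ∎

***Proof of Proposition 4.7.*** Inequalities (A.1), (A.2), and (A.6) do not depend on the kernel. Expand the factor $e^{x\cdot x'/\ell^2}$ of $k$ in its power series. The terms of degree less than $q$ form a kernel of rank at most $q^d$. The remainder is positive semidefinite, with diagonal at most $C^q/q!$ on $\mathcal X$.

Take $q=\lfloor(n/2)^{1/d}\rfloor$. At least half of the eigenvalues of any $n\times n$ kernel matrix are then at most $nC^q/q!$, and the others are at most $n$. Apply the determinant bound from the proof of Lemma A.2 to the indices in $[T/2,T]$. One of them satisfies
$$\tau_t\le C\exp(-c_0T^{1/d}\log T),$$
where $c_0>0$ does not depend on the weights. Set $c=c_0/2$. For large $T$ we have $S_T\le2b_T\tau_t$ and $\sup_{\mathcal X}|f-\mu_T|\le3\tau_t+4/b_t$. Together with (A.6), this proves the claim. ∎

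***Proof of Theorem 5.1.*** In this proof, $c$ and $C$ depend only on $d$ and $k$. Let
$$u_t=\max_{\mathcal X}(\mu_{t-1}+b_t\sigma_{t-1})-f^*\ge0.$$
From $|f-\mu_{t-1}|\le\sigma_{t-1}$ we get
$$(b_t-1)\,\sigma_{t-1}(y)\le\Delta(y)+u_t\quad(y\in\mathcal X),\qquad(b_t+1)\,\tau_t\ge\Delta(x_t)+u_t.\tag{A.8}$$

*Step 1: covering.* Let $\lambda>0$. Suppose that $m_T\to m$ along a subsequence, and that for each $T$ in it some $t\in[T/2,T]$ has $u_t\le\lambda$. Let $Q\subset\mathcal X$ be a closed cube. By (A.8), (5.1), and Lemma A.1(a), for large $T$ every point of $Q$ is within distance $C(T\inf_Q\varrho_\lambda)^{-1/d}$ of $X_T$. Comparing volumes gives $m(Q)\ge c\,|Q|\inf_Q\varrho_\lambda$. Since $\varrho_\lambda$ is continuous, exhausting open sets by small disjoint cubes yields
$$m\ge c\,\varrho_\lambda\,dx.\tag{A.9}$$

*Step 2: packing.* Fix $\eta>0$, and consider indices with $\Delta(x_t)+u_t\ge\eta$. Define $r$ by $r^\nu=(\Delta(x_t)+u_t)/b_t$. By (A.8), $r^\nu\le2\tau_t$, which tends to zero by (A.4). For large $t$, uniform continuity gives $\Delta(y)\le\Delta(x_t)+\eta$ whenever $|y-x_t|\le\sqrt d\,r$. For such $y$, (A.8) gives $\sigma_{t-1}(y)\le4r^\nu$. Since $\tau_t\ge r^\nu/2$, Lemma A.1(b) implies
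$$\operatorname{dist}(x_t,X_{t-1})\ge c\Bigl(\frac{\Delta(x_t)+u_t}{b_t}\Bigr)^{1/\nu}.\tag{A.10}$$

Now let $\lambda\ge0$, and let $Q$ be a closed cube on which $\Delta+\lambda>0$. Apart from a fixed finite number, the iterates $x_t\in Q$ with $t\le T$ and $u_t\ge\lambda$ are pairwise at distance at least $c(T\sup_Q\varrho_\lambda)^{-1/d}$. For large $T$ there are thus at most $CT|Q|\sup_Q\varrho_\lambda$ of them. By Riemann sums, every continuous $\varphi\ge0$ with support in $\{\Delta+\lambda>0\}$ satisfies
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T,\ u_t\ge\lambda}\varphi(x_t)\le C\int_{\mathcal X}\varphi\,\varrho_\lambda\,dx.\tag{A.11}$$

*Step 3: the two bounds.* Choose $K>\max\{1,1/c,2C\}$, with $c$ and $C$ from (A.9) and (A.11).

If $\lambda>\liminf u_t$, apply Step 1 along a subsequence with $u_T\le\lambda$. This gives $\int\varrho_\lambda\le1/c\le K$. Hence $\liminf u_t\ge\lambda_-$. The upper bound on $m$ now follows from (A.11), by taking $\lambda=0$ if $\lambda_-=0$ and letting $\lambda\uparrow\lambda_-$ otherwise.

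If $\lambda>\lambda_+$, then (A.11) with $\varphi=1$ shows that, for large $T$, fewer than $T/2$ indices $t\le T$ have $u_t\ge\lambda$. Step 1 therefore applies to every limit point. Letting $\lambda\downarrow\lambda_+$ gives the lower bound on $m$.

*Step 4: the two phases.* By monotone convergence, $\int\varrho_\lambda\to a^{d/\nu}I(f)$ as $\lambda\downarrow0$. In the first case $\lambda_->0$, so the density bounds hold on all of $\mathcal X$, and (A.10) gives the separation. In the second case $\lambda_-=\lambda_+=0$, so $m(\{\Delta>0\})\le Ka^{d/\nu}I(f)$. The set $\{\Delta=0\}$ is Lebesgue null because $I(f)<\infty$. ∎

***Proof of Theorem 5.3.*** Constants may now depend on $c_1$ and $c_2$.

*Part 1.* Let $\rho_t=\|x_t-x^*\|_\infty$ and $\bar b=\max_{t\le T}b_t$. For large $T$ we have $\bar b\le2aT^{\nu/d}$. By (A.1), $\tau_t\ge c\rho_t^2/\bar b$ for $t\le T$. The iterates with $\rho_t\le r$ lie in a cube in $\mathcal X$ of side $\min\{2r,1\}$. Hence, if $n\ge1$ indices $t\le T$ satisfy $r'<\rho_t\le r\le1$, Lemma A.2 gives
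$$\frac{(r')^2}{\bar b}\le C\,n^{-\nu/d}\,r^{\nu(1-D/n)}.\tag{A.12}$$
Put $\varepsilon=(\nu-2)/4$ and fix $p_0>\nu/(d\varepsilon)$.

First take $r'=r/2$. If $n\ge\log(1/r)$, then $r^{-\nu D/n}\le e^{\nu D}$. So (A.12) implies
$$n\le\log(1/r)+C\,\bar b^{\,d/\nu}r^{d(1-2/\nu)}.$$
Sum this bound over dyadic $r\in[T^{-p_0},1]$. Since $\nu>2$, at most $C\log^2T+Ca^{d/\nu}T$ indices have $\rho_t>T^{-p_0}$. If $a_-$ is small enough, then for large $T$ at least $T/2$ indices have $\rho_t\le T^{-p_0}$.

Next take $r\le T^{-p_0}$ and $r'=r^{1+\varepsilon}$. For large $T$ we have $\bar b\le r^{-\varepsilon}$, and (A.12) gives $1\le Cr^{\varepsilon-\nu D/n}$. As $r$ is small, this forces $n\le n_0:=2\nu D/\varepsilon$.

Let $R_j=T^{-p_0(1+\varepsilon)^j}$ and $J=\lfloor T/(4n_0)\rfloor$. The shells $R_{j+1}<\rho_t\le R_j$ with $0\le j<J$ account for at most $T/4$ indices. Some $t\le T$ therefore has $\rho_t\le R_J$, and
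$$S_T\le CR_J^2\le\exp(-e^{cT}).$$

*Part 2.* Since $\Delta\le2$, we have $I(f)\ge2^{-d/\nu}$. Take $a_+=\max\{a_-,2K^{\nu/d}\}$, so that the first case of Theorem 5.1 applies. Theorem 4.1 gives $S_T\le c_2\,h(\mathcal X,X_T)^2=\mathcal O(T^{-2/d})$.

Suppose that $x^*$ is never evaluated. Then $\delta_T=\operatorname{dist}(x^*,X_T)$ is positive and tends to zero, so $\delta_{T+1}<\delta_T$ infinitely often. At each such time, two distinct points of $X_{T+1}$ lie within distance $\delta_T$ of $x^*$. The separation in Theorem 5.1 gives $\delta_T\ge cT^{-1/d}$ with $c$ independent of $T$. Since $S_T\ge c_1\delta_T^2$, the upper limit is positive.

For the last assertion, note that $\mathcal H$ embeds in $C^2(\mathcal X)$. Every objective in a small closed ball about $f$ therefore lies in $\mathcal B$, satisfies quadratic bounds on $\Delta$, and has a unique interior maximizer that depends continuously on it.

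Set $f_0=f$. Given $f_{t-1}$, let $X_t$ be its design after $t$ steps. Put $f_t=f_{t-1}+g_t$, where $g_t$ vanishes on $X_t$ and the maximizer of $f_t$ lies outside $X_t$. If the maximizer of $f_{t-1}$ is already outside $X_t$, take $g_t=0$. Otherwise, any sufficiently small $g_t$ that vanishes on $X_t$ and has nonzero gradient at that maximizer will do.

Choose the norms of the $g_t$ to decrease so fast that the $f_t$ converge within the ball, and that the maximizers of all later $f_u$ stay at least half as far from $X_t$ as that of $f_t$. For every $t$, the limit agrees with $f_{t-1}$ on $X_t$, so it generates the designs $X_t$. Its maximizer belongs to none of them. ∎
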